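# A randomized exponent-ray algorithm and the complexity of the nonlinear complementarity problem on the simplotope

Claude

*Autonomous unpublished manuscript*

**Abstract**

The exponent-ray algorithm of Doup, van den Elzen and Talman approximates a solution of the nonlinear complementarity problem on a product of unit simplices. They proved that, under a nondegeneracy assumption, it stops after finitely many steps. We give a randomized version that needs no such assumption. For a fixed number of factors, a fixed accuracy and any given modulus of continuity, its expected number of pivot steps is quasi-polynomial in the dimension $n$, from every starting point. Arguments are measured in the $\ell_1$-norm and function values in the maximum norm.

We also prove lower bounds for all randomized algorithms that know the function only through its values. Consider functions with Lipschitz constant $L$, accuracy $\varepsilon$, a fixed number of factors, and large $n$ and $\Lambda=L/\varepsilon$. The logarithm of the number of evaluations needed is of order $\Lambda^2\log^2 n$ if $\Lambda\le n^{1/2-\beta}$ for a fixed $\beta>0$, and of order $n\log(2\Lambda^2/n)$ if $\Lambda\ge\sqrt n$. In both ranges the exponent-ray algorithm, suitably labelled, attains this order.

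Keywords: simplicial algorithm, complementarity, triangulation, pivot steps, query complexity

## 1. Introduction

Let $S^{n_1},\dots,S^{n_N}$ be unit simplices of positive dimension. Their product
$$S=\prod_{j=1}^N S^{n_j}$$
is a simplotope of dimension $n=\sum_j n_j$. Its points have $M=N+n$ components and it has $V=\prod_j(n_j+1)$ vertices. Let $z:S\to\mathbb R^M$ be continuous, with $x_j^Tz_j(x)=0$ for all $j$ and $x$. The nonlinear complementarity problem (NLCP) asks for a point $x$ with $z(x)\le0$. Nash equilibria of finite games and equilibrium prices of exchange economies are the standard examples. We call $x$ an *$\varepsilon$-solution* if no component of $z(x)$ exceeds $\varepsilon$.

We write $|\cdot|$ for the maximum norm and put
$$\|x\|=\max_j\|x_j\|_1,\qquad \omega(\delta)=\max\{|z(x)-z(x')|:\|x-x'\|\le\delta\}.$$
The function $z$ is *$L$-Lipschitz* if $\omega(\delta)\le L\delta$ for all $\delta$. This holds, for example, when all its partial derivatives are at most $L/N$ in absolute value.

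Three variable dimension algorithms for the NLCP on $S$ are the sum-ray algorithm of van der Laan and Talman (see [15]), the product-ray algorithm of Doup and Talman [11], and the exponent-ray algorithm of Doup, van den Elzen and Talman [9], which extends the method of [10]. The main result of [9] is that, barring degeneracy, the exponent-ray algorithm reaches an approximate solution from any starting point in finitely many steps. The bound implicit in the proof is the total number of simplices, which is exponential in $n$. The accuracy estimate [9, lemma 3.9] controls the positive components of $z$ only through a weighted sum.

Later bounds for general functions are also exponential. For Lipschitz maps of a cube in the maximum norm this is unavoidable, see Hirsch, Papadimitriou and Vavasis [13], Chen and Deng [6] and Chen and Teng [7]. For smooth maps on a Euclidean ball, Attias et al. [2] showed that a randomly perturbed homotopy path can be followed in time $(1/\varepsilon)^{O(n)}$.

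On simplices, quasi-polynomial bounds have been obtained by enumerating a coarse grid. This was done for games by Lipton, Markakis and Mehta [18], for payoffs that are Lipschitz in an $\ell_p$-norm with $p\ge2$ by Deligkas, Fearnley and Spirakis [8], and for polynomial variational inequalities of fixed degree by Bernasconi et al. [4]. The corresponding lower bound of Rubinstein [21] for bimatrix games rests on a complexity hypothesis; see also Golowich [12]. None of these works bounds the number of steps of a simplicial algorithm.

In this paper the finiteness result of [9] is replaced by a quasi-polynomial bound. Let $N$ be fixed, and let $\delta\le1$ and $\varepsilon$ be given with $\omega(\delta)\le\varepsilon$. We label the vertices by averages of values of $z$, lowered by a small random vector. With this labelling the exponent-ray algorithm finds a $7\varepsilon$-solution in an expected number of $\exp(O(\delta^{-4}\log^5M))$ pivot steps, each of cost polynomial in $M$ and $1/\delta$. No smoothness, monotonicity or nondegeneracy is assumed. If $z$ is $L$-Lipschitz and $\Lambda=L/\varepsilon\ge1$, the bound improves to $\exp(O(\Lambda^2\log^3M))$, and $z$ is evaluated at only $\exp(O(\Lambda^2\log^2M))$ different points.

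We then show, without any complexity hypothesis, that the order of the last exponent is the best possible for large $n$ and $\Lambda$ with $\Lambda\le n^{1/2-\beta}$. For $\Lambda\ge\sqrt n$ a simpler labelling gives an exponent of optimal order for both evaluations and pivot steps.

Several ingredients are borrowed. Averaging by Bernstein polynomials is used in [4]. That a coarse grid contains an approximate solution is in essence the purification argument of Azrieli and Shmaya [3], so the upper bound on the number of evaluation points can also be met by enumeration. Volume estimates for the expected length of a path go back at least to Renegar [20], and random perturbations are used to shorten paths in [2] and by Kelner and Spielman [14]. The new results are the bounds on the number of pivot steps and the lower bounds.

Section 2 describes the algorithm for an arbitrary labelling, and section 3 introduces the averaged labelling. The length of the path is estimated in section 4. Section 5 contains the lower bounds. Throughout, $C$ and $c$ denote positive absolute constants whose values may change, logarithms are natural, and arithmetic is exact.

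## 2. The exponent-ray algorithm on the simplotope

Let $I$ be the set of the $M$ component indices and $I(j)$ the set of those in block $j$. Choose any starting point $v\in S$ and a point $d\in S$ with $d_*=\min_i d_i>0$, for instance the barycentre. For $K\subset I$ write $K_j=K\cap I(j)$ and $d(K)=\sum_{i\in K}d_i$. It is convenient to describe the V-triangulation of [11] through a cube.

**Definition 2.1** For $K\subset I$, block $j$ of the point $p(K)\in S$ equals $v_j$ if $K_j=\emptyset$. Otherwise it has components $d_i/d(K_j)$ for $i\in K_j$ and zero elsewhere. For $w\in W=[0,1]^I$,
$$x(w)=\int_0^1p(\{i:w_i>\theta\})\,d\theta. \tag{2.1}$$

Fix a positive integer $m$. Let $G$ be the Freudenthal triangulation of $W$, cut out by the hyperplanes on which some $mw_i$ or $m(w_i-w_h)$ is an integer. The map $x$ is affine on each simplex of $G$, and $x(0)=v$.

Suppose that $i\in I(j)$ and that no other component of $w$ equals $w_i$. With $K=\{h:w_h\ge w_i\}$ we then have $\partial x/\partial w_i=p(K)-p(K\setminus\{i\})$, so that
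$$\|\partial x/\partial w_i\|_1\le2\kappa_i(w),\qquad\text{where }\kappa_i(w)=d_i/d(K_j)\in[d_*,1]. \tag{2.2}$$
In particular $\|x(w)-x(w')\|_1\le2M/m$ when $w$ and $w'$ lie in one simplex of $G$.

For a sign vector $s\in\{-1,0,1\}^I$, let $I^-$, $I^0$ and $I^+$ be the sets on which it takes these three values, and let $t=\#I^0$. Only sign vectors with $I^+\ne\emptyset$ are used. Put $\tau(w)=\max_iw_i$.

**Definition 2.2** The region of $s$ is
$$A(s)=\{w\in W: w_i=0\text{ for }i\in I^-,\ w_i=\tau(w)\text{ for }i\in I^+\}.$$

We use $\tau$ and $w_i$, $i\in I^0$, as coordinates on $A(s)$, also in integrals. In these coordinates $A(s)$ is the $(t+1)$-dimensional polytope $0\le w_i\le\tau\le1$, and $G$ triangulates it. The vertices $y^0,\dots,y^{t+1}$ of each of its $(t+1)$-simplices can be numbered so that the successive differences are, in some order, the vectors $e_i/m$, $i\in I^0$, and $\sum_{i\in I^+}e_i/m$.

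If $v=d$ and $s$ has both signs in every block, $x$ carries $A(s)$ and its simplices onto the region $A^3(s)$ and the simplices of [9]. In other cases our subdivision differs somewhat. The proofs below do not use this comparison.

A *labelling* assigns a vector $b(y)\in\mathbb R^I$ to each vertex $y$ of $G$. Let $\bar b$ be its piecewise linear extension. We subtract a random vector $g$, the *shift*, which has a density and is independent of $b$, and we write $\ell=\bar b-g$.

**Definition 2.3** Let $\sigma$ be a $(t+1)$-simplex in $A(s)$. The pair $(s,\sigma)$ is *complete* if the system
$$\sum_{a=0}^{t+1}\lambda_a\binom{\ell(y^a)}{1}-\sum_{i\notin I^0}\mu_is_i\binom{e_i}{0}=\binom01 \tag{2.3}$$
has a nonnegative solution. To a solution belongs the point $w=\sum_a\lambda_ay^a$.

The shift takes the place of a nondegeneracy assumption.

**Lemma 2.4** With probability one, for every complete pair the nonnegative solutions of (2.3) form a segment of positive length, and at each end exactly one variable is zero.

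*Proof.* Let $\phi$ be a simplex of $G$ and $T\subset I$. If the affine map $\bar b_T$ has rank less than $\#T$ on $\phi$, its image is a null set. So almost surely $\ell_T$ has rank $\#T$ on every simplex on which it has a zero.

It follows that the solutions of (2.3) form a line, whose nonnegative part is bounded. Two vanishing variables would give a zero of some $\ell_T$ on a simplex of dimension less than $\#T$. One vanishing variable gives such a zero on a simplex of dimension $\#T$. This zero is isolated in the affine hull of that simplex, so the variable is not constant on the line. □

Passing from one end of such a segment to the other is one linear programming pivot step. At the end that is reached, the algorithm acts as follows.

(a) Let $\mu_i=0$. If $I^+=\{i\}$, it stops. Otherwise it sets $s_i=0$. The old region is a facet of the new one, and $\sigma$ is replaced by the unique simplex of the new region having $\sigma$ as a facet.

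(b) Let $\lambda_a=0$, and let $\phi$ be the facet of $\sigma$ opposite $y^a$. If $\phi$ is not in the boundary of $A(s)$, then $\sigma$ is replaced by the other simplex of $A(s)$ with facet $\phi$. If $w_i=0$ on $\phi$, or $w_i=\tau$ on $\phi$, for some $i\in I^0$, then $s_i$ becomes $-1$ or $+1$ respectively and $\sigma$ is replaced by $\phi$. If $\tau=1$ on $\phi$, the algorithm stops.

The algorithm starts at $w=0$. If $\ell(0)\le0$ it stops at once. Otherwise it takes $s=\operatorname{sgn}\ell(0)$ and the $1$-simplex of $A(s)$ containing $0$.

**Lemma 2.5** With probability one the algorithm visits no pair twice. It stops at a point $w$ where either $\ell(w)\le0$, or there is a block $j$ such that $\ell_i(w)\ge0$ for all $i\in I(j)$ with $x_i(w)>0$.

*Proof.* A $t$-simplex in the boundary of $A(s)$ lies in exactly one facet of $A(s)$. The rules are therefore unambiguous, and they cover every end except $t=0$, $\phi=\{0\}$. That end forces $s=\operatorname{sgn}\ell(0)$, so it is the start. Every rule that does not stop leads to an end of another complete pair, and the rule for that end leads back. The finitely many complete pairs thus form disjoint paths and loops, and the start is an end of a path.

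A stop under (a) gives $\ell(w)\le0$. At a stop under (b), take a block $j$ that meets $I^+$. Every set $\{i:w_i>\theta\}$ with $\theta<1$ meets $I(j)$. By (2.1), $x_j(w)$ is then supported in $I^0\cup I^+$. □

## 3. The averaged labelling

Let $0<\delta\le1$ and $\varepsilon>0$ satisfy $\omega(\delta)\le\varepsilon$. Put
$$k=\lceil2\delta^{-2}\log(2M)\rceil,\qquad \rho=\frac{\varepsilon}{\log(8M)},\qquad L=\max\Big\{\frac\varepsilon\delta,\ \frac k2\,\omega\Big(\frac2k\Big)\Big\},\qquad\Gamma=\frac{L^2}{\rho^2}, \tag{3.1}$$
and take any integer $m\ge2kM^2\log(8M)$. Since $2/k\le\delta$, we have $\varepsilon\le L\le k\varepsilon/2$. Also $\lceil\Gamma\rceil\ge k$ and $\Gamma\ge\log^2(8M)$. If $z$ is Lipschitz with constant $\varepsilon/\delta$, then $L$ equals this constant. The numbers $L$ and $\Gamma$ occur only in the analysis.

We use McDiarmid's inequality [19]. Let $Y$ be a function of $K$ independent random variables which changes by at most $h$ when one of them is changed. Then for real $\theta$ and $a>0$,
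$$\mathrm E\,e^{\theta(Y-\mathrm EY)}\le e^{\theta^2Kh^2/8},\qquad \Pr(Y-\mathrm EY\ge a)\le e^{-2a^2/(Kh^2)}. \tag{3.2}$$

**Definition 3.1** A *draw* from $x\in S$ is a random vertex of $S$ with independent blocks and expectation $x$. The mean of $k$ independent draws is denoted by $\hat x$, and
$$F(x)=\mathrm E\,z(\hat x).$$

Thus $F$ is a Bernstein polynomial of $z$. The point $\hat x$ lies in the grid $S_k=\{x\in S:kx\text{ is integer}\}$, which has at most $V^k$ points. Changing one draw changes $z(\hat x)$ by at most $\omega(2/k)\le2L/k\le\varepsilon$. The polynomial $F$ need not be close to $z$, but it has the following properties.

**Lemma 3.2** For all $x,x'\in S$:

(i) $|F(x)-F(x')|\le L\|x-x'\|_1$;

(ii) $x_j^TF_j(x)\le\varepsilon$ for every $j$;

(iii) with probability at least $1/2$, $z_i(\hat x)\le F_i(x)+2\varepsilon$ for all $i$.

*Proof.* (i) Couple the draws so that block $j$ of each draw differs with probability $\|x_j-x'_j\|_1/2$. The expected number of differences is $k\|x-x'\|_1/2$, and each contributes at most $2L/k$.

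(ii) Let $\xi$ be the first draw and $\xi'$ an additional independent draw. By symmetry, $\mathrm E\,\xi_j^Tz_j(\hat x)=\mathrm E\,\hat x_j^Tz_j(\hat x)=0$. Replace $\xi$ by $\xi'$ inside $\hat x$ only. This changes the left side by at most $\varepsilon$ and turns it into $x_j^TF_j(x)$.

(iii) Subdividing a segment gives $|z(x)-z(x')|\le\varepsilon+(\varepsilon/\delta)\|x-x'\|$. So the function $\tilde z_i(x)=\min_y\{z_i(y)+(\varepsilon/\delta)\|x-y\|\}$ is $(\varepsilon/\delta)$-Lipschitz and satisfies $z_i-\varepsilon\le\tilde z_i\le z_i$. By (3.2), $\tilde z_i(\hat x)$ exceeds its mean by $\varepsilon$ or more with probability at most $e^{-k\delta^2/2}\le1/(2M)$. When this happens for no $i$, the assertion holds. □

To keep a single step cheap, we estimate $F$ by sampling.

**Definition 3.3** Let $R=\lceil54(mM/(\delta d_*))^2\log(m+1)\rceil$. Draw a table of $RkN$ independent uniform numbers. By inverting distribution functions, the table yields $R$ independent copies of $\hat x$ for any given $x$. The *averaged label* $b(y)$ is the mean of $z$ over these copies for $x=x(y)$. The shift is $g_i=3\varepsilon+\rho X_i$, where the $X_i$ are independent with the logistic distribution function $\Psi(a)=e^a/(1+e^a)$.

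Call the table *good* if $|b(y)-F(x(y))|\le\varepsilon d_*/(2m)$ at all vertices of $G$. The range of each $z_i$ has length at most $3\varepsilon/\delta$. By (3.2) and a union bound over vertices and components,
$$\Pr(\text{the table is not good})\le2M(m+1)^{M-3M^2}\le\tfrac18(m+1)^{-M(M+2)}. \tag{3.3}$$
For a good table and points $w,w^*$ in one simplex of $G$, lemma 3.2(i) and the choice of $m$ give
$$|\bar b(w)-F(x(w^*))|\le3LM/m\le\rho/M\le\varepsilon. \tag{3.4}$$

**Lemma 3.4** Let $w$ be the end point of the path and $x=x(w)$. With probability at least $1/4$, a fresh sample $\hat x$ is a $7\varepsilon$-solution.

*Proof.* The table is good with probability at least $7/8$. Independently, $2\varepsilon<g_i<4\varepsilon$ holds for all $i$ with probability at least $3/4$. Assume both events.

In the second case of lemma 2.5, (3.4) would give $F_i(x)>\varepsilon$ on the support of $x_j$, contrary to lemma 3.2(ii). Hence $\ell(w)\le0$, and $F_i(x)\le5\varepsilon$ for all $i$. Now apply lemma 3.2(iii), and note that $\frac78\cdot\frac34\cdot\frac12>\frac14$. □

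The complete method has the following steps.

**Step 0.** Draw a new table and a new shift. Put $w=0$. If $\ell(0)\le0$, go to step 3. Otherwise take the starting pair of section 2.

**Step 1.** Compute the label of the new vertex, if there is one. Make a pivot step in (2.3) and update $w$.

**Step 2.** Apply rule (a) or (b). If the rule does not stop, return to step 1.

**Step 3.** Sample $\hat x$ for $x=x(w)$. If $\hat x$ is a $7\varepsilon$-solution, output it. Otherwise return to step 0.

## 4. The length of the path followed by the algorithm

By lemma 2.5 it suffices to count complete pairs. A pair can be complete only if $g_{I^0}$ lies in $\bar b_{I^0}(\sigma)$, so we first bound the volume of this set. On $A(s)$ put $\kappa(w)=\prod_{i\in I^0}\kappa_i(w)$. This function is constant on the relative interior of each $(t+1)$-simplex. Zeroth powers and zero-dimensional volumes are read as $1$.

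**Lemma 4.1** Let $F$ be any function with $|F(x)-F(x')|\le L\|x-x'\|_1$, and suppose that $|b(y)-F(x(y))|\le Ld_*/(2m)$ at all vertices. Then every $(t+1)$-simplex $\sigma$ in $A(s)$ satisfies
$$\operatorname{vol}_t\bar b_{I^0}(\sigma)\le\frac{4Nm}{d_*}\,(9L\sqrt t)^t\int_\sigma\kappa(w)\,dw.$$

*Proof.* By (2.2), along the edge $e_i/m$ the label changes by at most $3L\kappa_i/m$ in the maximum norm. Along the remaining edge $x$ changes by $(p(I^+)-v)/m$, so the label changes by at most $3LN/m$.

The image of $\sigma$ in $\mathbb R^t$ is covered by the images of its $t+2$ facets. The successive vertex differences of a facet arise from those of $\sigma$ by deleting one or by adding two consecutive ones. As $\kappa_i\ge d_*$, the product of the resulting $t$ bounds is at most $(3L/m)^t\,2N\kappa/d_*$. Hadamard's inequality gives
$$\operatorname{vol}_t\bar b_{I^0}(\sigma)\le(t+2)\frac{t^{t/2}}{t!}\Big(\frac{3L}m\Big)^t\frac{2N\kappa}{d_*}.$$
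Finally, $\int_\sigma dw=m^{-t-1}/(t+1)!$ and $(t+1)(t+2)\le2\cdot3^t$. □

The weight $\kappa$ can be read as a probability. A *$d$-random order* of a set of indices is obtained by sorting independent exponential variables with rates $d_i$. In such an order, the first member of a subset $K$ is $i$ with probability $d_i/d(K)$, independently of the smallest of the variables belonging to $K$. The other members of $K$ follow in a $d$-random order.

An *arrangement of size $t$* consists of a linear order on each $I(j)$, integers $t_j\ge0$ with sum $t$, and numbers $0<\theta_{j1}<\dots<\theta_{jt_j}<\tau<1$. For each $P\subset I$ with $\#P_j\ge t_j$ for all $j$, it determines a point $w^P$. The first $t_j$ members of $P_j$ receive the values $\theta_{j1},\dots,\theta_{jt_j}$, the other members of $P$ receive $\tau$, and all other indices receive $0$. Sums involving $w^P$ run over these sets $P$.

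**Lemma 4.2** Let $f(x,P)\ge0$ be continuous in $x$. If $\sum_Pf(x(w^P),P)\le Z$ for every arrangement of size $t$, then
$$\sum_{s:\ \#I^0=t}\ \int_{A(s)}\kappa(w)\,f(x(w),I^0\cup I^+)\,dw\le Z\,\frac{N^t}{t!}.$$

*Proof.* Fix the numbers $t_j$ of zeros of $s$ in the blocks. Outside a null set, a pair $(s,w)$ is uniquely described by $\tau$, the set $P=I^0\cup I^+$, the sorted values $\theta_{ja}$ of $w$ on the zeros of each block, and the lists of indices carrying these values. If the list of block $j$ is $i_1,\dots,i_{t_j}$, this block contributes to $\kappa(w)$ the factor
$$\prod_{a=1}^{t_j}\frac{d_{i_a}}{d(P_j\setminus\{i_1,\dots,i_{a-1}\})}.$$
This is the probability that the list consists of the first $t_j$ members of $P_j$ in a $d$-random order of $I(j)$.

For fixed $\tau$ and $\theta$, the sum over $P$ and the lists is therefore at most the expectation of $\sum_Pf(x(w^P),P)$ over independent $d$-random orders. This is at most $Z$. The range of $(\tau,\theta)$ has volume at most $\prod_j1/t_j!$, and these numbers add up to $N^t/t!$. □

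For the averaged labelling, the function $f$ that we need is
$$\Pi(x,P)=\prod_{i\in P}\Psi(a_i(x))\prod_{i\notin P}\big(1-\Psi(a_i(x))\big),\qquad a_i(x)=\frac{F_i(x)-3\varepsilon}{\rho}.$$
The functions $\log\Psi$ and $\log(1-\Psi)$ are $1$-Lipschitz. So changing every $a_i$ by at most $1/M$ changes $\Pi$ by at most a factor $e$.

For fixed $x$, the sum of $\Pi(x,P)$ over all $P\subset I$ is one. The main difficulty is that in lemma 4.2 the point $x$ depends on $P$, so the sum could conceivably be exponential in $M$. We exclude this by forecasting the members of $P$ one after another. Bounding a sum of likelihoods by the loss of a forecaster is a standard device of universal coding, see [5, chapter 9].

**Lemma 4.3** Let $I=B\cup H$ be a partition, and let $\mathcal F$ be a family of sets $P\subset I$ with $\#(P\cap B)=t$. For $P\in\mathcal F$ let
$$x^P_j=(1-\gamma_j)u_j+\gamma_j\,p_j(P\cap H),\qquad j=1,\dots,N,$$
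where $u_j\in S^{n_j}$ and $\gamma_j\in[0,1]$ depend only on $P\cap B$. Then
$$\sum_{P\in\mathcal F}\Pi(x^P,P)\le e^tV^{C\Gamma}.$$

*Proof.* Extend $u_j$ and $\gamma_j$ arbitrarily to all subsets of $B$. Given a list of $K\ge k$ vertices of $S$, let $U$ be the average, over all choices of $k$ positions in the list, of the value of $z$ at the mean of the chosen vertices. Changing one vertex changes $U$ by at most $2L/K$. If the vertices are independent draws from $x$, then $\mathrm EU=F(x)$.

*The forecaster.* Let $\xi$ be a list of $K_0=\lceil\Gamma\rceil\ge k$ vertices. We uncover an unknown set $P$ by asking for one index at a time whether it belongs to $P$. First all indices of $B$ are asked. This determines the $u_j$ and $\gamma_j$.

Then independent rounds follow. In a round, each $H_j$ is scanned in a fresh $d$-random order, up to and including the first member of $P$, or to the end if there is none. Indices met for the first time are asked. At the end of the round a vertex is formed, with independent blocks. With probability $1-\gamma_j$ its block $j$ is drawn from $u_j$. Otherwise it is the unit vector of the member found, or is drawn from $v_j$ if none was found. For fixed $P$, the vertices so formed are independent draws from $x^P$. Almost surely every index is eventually asked.

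Let $r_i$ be the number of rounds completed when $i$ is asked, and let $K=K_0+r_i$. Compute $U$ from $\xi$ and the vertices of those rounds, and put
$$\hat a_i=\frac{U_i-3\varepsilon}\rho-\frac\Gamma{2K},\qquad Q_\xi(P)=\prod_{i\in P}\Psi(\hat a_i)\prod_{i\notin P}\big(1-\Psi(\hat a_i)\big).$$
Fix the orders and the auxiliary random numbers of the rounds. Each question and its forecast $\hat a_i$ are then determined by the earlier answers. Hence
$$\sum_{P\subset I}Q_\xi(P)=1. \tag{4.1}$$

*Its loss.* Now fix $P\in\mathcal F$, write $a_i=a_i(x^P)$, and let $\xi$ consist of independent draws from $x^P$. Conditionally on $r_i=r$, the first $r$ rounds remain independent, each being conditioned on its scan not reaching $i$. There are three cases.

- If $i\in B$, then $r_i=0$.
- If $i\in H_j\setminus P$, the condition says that the smallest exponential variable of $P\cap H_j$ is less than that of $i$. This does not affect which member is found, so the vertices are still draws from $x^P$. (If $P\cap H_j=\emptyset$, then $r_i=0$.)
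- If $i\in P\cap H_j$, the condition has probability $1-\beta_i$, where $\beta_i=d_i/d(P\cap H_j)$. Each conditioned vertex can be coupled to a draw from $x^P$ so that the two differ with probability at most $\beta_i$.

Put $\beta_i=0$ in the first two cases and $h_i=2\beta_i\sqrt\Gamma$. In all cases $|\mathrm E[U_i\mid r_i]-F_i(x^P)|\le2L\beta_i$. With (3.2) this gives
$$\mathrm E[e^{\hat a_i}\mid r_i]\le e^{a_i+h_i},\qquad \mathrm E[\hat a_i\mid r_i]\ge a_i-h_i-\frac\Gamma{2(K_0+r_i)}.$$
By Jensen's inequality, $\mathrm E\log(1+e^{\hat a_i})\le\log(1+e^{a_i})+h_i$. Now $\log Q_\xi(P)=\sum_{i\in P}\hat a_i-\sum_{i\in I}\log(1+e^{\hat a_i})$, so only members of $P$ cause a loss:
$$\log\Pi(x^P,P)-\mathrm E\log Q_\xi(P)\le\sum_{i\in P}\Big(2h_i+\mathrm E\frac\Gamma{2(K_0+r_i)}\Big). \tag{4.2}$$

Each member of $P\cap B$ contributes at most $1/2$. For $i\in P\cap H_j$ we have $\Pr(r_i=r)=\beta_i(1-\beta_i)^r$, whence
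$$\mathrm E\frac1{1+r_i}=\frac{\beta_i\log(1/\beta_i)}{1-\beta_i}\le\beta_i\Big(1+\log\frac1{\beta_i}\Big),$$
the middle expression being $1$ if $\beta_i=1$. On a nonempty set $P\cap H_j$ the $\beta_i$ sum to one and have entropy at most $\log(n_j+1)$. Since $V\ge2^N$, the right side of (4.2) is at most
$$t/2+4N\sqrt\Gamma+\Gamma(N+\log V)/2\le t+C\Gamma\log V.$$

A second use of Jensen's inequality gives $\Pi(x^P,P)\le e^tV^{C\Gamma}\,\mathrm E\,Q_\xi(P)$. Bound the expectation over $\xi$ by the sum over all $V^{K_0}$ lists. The remaining randomness does not depend on $P$, so summing over $P$ and using (4.1) proves the lemma. □

**Lemma 4.4** Every arrangement of size $t$ satisfies $\sum_P\Pi(x(w^P),P)\le e^tV^{C\Gamma}$.

*Proof.* Given $P$, let $B_j$ be the shortest initial segment of $I(j)$ containing $t_j$ members of $P$. Let $H_j=I(j)\setminus B_j$ and $D_j=d(P\cap H_j)$. Put $J=\lceil2M^2\sqrt\Gamma\rceil$. If $D_j=0$, set $D_j'=0$. Otherwise let $d_h$ be the largest weight in $P\cap H_j$, and round $D_j$ down to a multiple $D'_j$ of $d_h/J$. Then $D_j'\le D_j\le(1+1/J)D_j'$.

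Divide the sets $P$ into classes according to the $B_j$ and $D'_j$. There are at most $((M+1)(M^2J+1))^N\le V^{C\Gamma}$ classes. Fix one of them.

For $\theta\ge\tau$ the integrand of (2.1) is $v$. For $\theta<\tau$ let $K=\{i\in B:w_i^P>\theta\}$, which depends only on $P\cap B$. Block $j$ of the integrand is then
$$(1-\alpha)\,p_j(K)+\alpha\,p_j(P\cap H),\qquad\alpha=\frac{D_j}{D_j+d(K_j)},$$
with $\alpha=0$ if $D_j=0$. Replacing $D_j$ by $D'_j$ changes $\alpha$ by at most $1/J$. After this replacement the integral is a point $x^P$ of the form required in lemma 4.3, and $\|x^P-x(w^P)\|_1\le2N/J$. By lemma 3.2(i) each $a_i$ changes by at most $1/M$, so $\Pi(x(w^P),P)\le e\,\Pi(x^P,P)$. Now apply lemma 4.3 to each class. □

We can now prove the main result.

**Theorem 4.5** Let $z$ be continuous, let $0<\delta\le1$ and $\varepsilon>0$ satisfy $\omega(\delta)\le\varepsilon$, and let $k$, $\Gamma$ and $m$ be as in section 3. From every starting point $v\in S$, the algorithm of section 3 outputs a $7\varepsilon$-solution with probability one. It evaluates $z$ at no more than $V^k$ different points, and its expected number of pivot steps is at most
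$$\frac m{d_*}\exp\big(C\,\Gamma\,(N^2+\log V)\big).$$
Here $\Gamma\le C\delta^{-4}\log^4M$. If $z$ is $(\varepsilon/\delta)$-Lipschitz, then $\Gamma=\delta^{-2}\log^2(8M)$.

*Proof.* All evaluations are made in $S_k$, and the statements on $\Gamma$ follow from (3.1). The runs from step 0 to step 3 are independent, and by lemma 3.4 their expected number is at most four. By Wald's identity it suffices to bound the expected length of one run. There are at most $(m+1)^{M(M+2)}$ pairs $(s,\sigma)$, so by (3.3) tables that are not good contribute less than one.

Fix a good table, a pair $(s,\sigma)$ and a point $w^*\in\sigma$, and write $a_i=a_i(x(w^*))$. If the pair is complete, then by (3.4)
$$X_i\le a_i+1/M\ \ (i\in I^+),\qquad X_i\ge a_i-1/M\ \ (i\in I^-),\qquad g_{I^0}\in\bar b_{I^0}(\sigma).$$
As $\Psi'\le\Psi$, the density of $g_{I^0}$ on $\bar b_{I^0}(\sigma)$ is at most $\rho^{-t}\prod_{i\in I^0}\Psi(a_i+1/M)$. Hence
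$$\Pr\big((s,\sigma)\text{ is complete}\big)\le e\,\rho^{-t}\,\Pi(x(w^*),I^0\cup I^+)\,\operatorname{vol}_t\bar b_{I^0}(\sigma).$$

Average this over $w^*\in\sigma$, sum over all pairs, and apply lemmas 4.1, 4.2 and 4.4. Using $t!\ge(t/e)^t$, the expected number of complete pairs is at most
$$\frac{4eNm}{d_*}\,V^{C\Gamma}\sum_{t\ge0}\Big(9e^2N\sqrt{\Gamma/t}\Big)^t.$$
With $Y=18e^2N\sqrt\Gamma$, the $t$-th term is $2^{-t}(Y^2/t)^{t/2}\le2^{-t}e^{Y^2/2}$. The bound follows. □

Take for $d$ the barycentre and for $m$ the smallest permitted value. Then $m/d_*$, the number $R$ of evaluations per label, and the work and storage per step are all polynomial in $M$ and $1/\delta$. This gives the bounds announced in the introduction.

When the required accuracy is high, it is better not to average.

**Theorem 4.6** Let $z$ be $L$-Lipschitz, $\Lambda=L/\varepsilon$ and $m\ge2M\Lambda$. Use the labels $b(y)=z(x(y))$ and independent shifts $g_i$, uniform on $(\varepsilon,2\varepsilon)$. From every starting point, the algorithm of section 2 almost surely ends in a point $w$ for which $x(w)$ is a $3\varepsilon$-solution. The expected numbers of pivot steps and of evaluations are at most
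$$\frac m{d_*}\Big(C+\frac{CN\Lambda}{\sqrt M}\Big)^M.$$

*Proof.* We have $|\bar b(w)-z(x(w))|\le\varepsilon$ on $W$. The second case of lemma 2.5 would therefore give $x_j^Tz_j(x)>0$. So the first case occurs, and it gives a $3\varepsilon$-solution.

A pair is complete with probability at most $\varepsilon^{-t}\operatorname{vol}_t\bar b_{I^0}(\sigma)$. Apply lemma 4.1 with $F=z$, and lemma 4.2 with $f=1$ and $Z=2^M$. The expected number of complete pairs is at most
$$\frac{4Nm}{d_*}\,2^M\sum_{t\le M}\big(9eN\Lambda/\sqrt t\big)^t.$$
Since $(M/t)^{t/2}\le e^M$, this has the stated form. Apart from $z(v)$, each step needs at most one evaluation. □

## 5. Lower bounds on the number of function evaluations

Let $Q(S,\Lambda)$ be the least number $Q$ with the following property. Some randomized algorithm, using at most $Q$ evaluations of $z$, finds an $\varepsilon$-solution with probability at least $1/2$ for every $L$-Lipschitz NLCP on $S$. By scaling, this number depends on $L$ and $\varepsilon$ only through $\Lambda=L/\varepsilon$. The auxiliary notation of this section is independent of that of sections 2 to 4.

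We hide a long path whose end must be found. The use of such a path, with a reversed flow around it, is due to Hirsch, Papadimitriou and Vavasis [13]; Lin and Sternfeld [17] have a related construction in infinite dimension. Rubinstein [21] represents the nodes of the path by the words of an error correcting code. Our task is to fit as many words as possible into $S$ at a given accuracy.

Let $T\ge1$, and let $e_0,\dots,e_T$ be the unit vectors of $\mathbb R^{T+1}$. Let $\gamma$ be the polygonal curve with $\gamma(u)=e_u$, linear between consecutive integers and constant on $(-\infty,0]$ and on $[T,\infty)$. Write $[y]$ for the point of $[0,1]$ nearest to $y$.

**Definition 5.1** For $a\in\mathbb R^{T+1}$, let $r$ be $32$ times the distance from $a$ to the curve in the maximum norm. If $r\ge4$, put $\Phi(a)=e_0$. If $r<4$, put
$$\theta=\frac{\sum_uu\,(a_u-1/8)^+}{\sum_u(a_u-1/8)^+},\qquad\Phi(a)=(1-[r-2])\,\gamma\big(\theta+2-4[r-1]\big)+[r-2]\,e_0.$$

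**Lemma 5.2** The vector $\Phi(a)$ is a probability vector with at most three nonzero components. Moreover:

(i) $\Phi$ is Lipschitz in the maximum norm, with a constant independent of $T$;

(ii) if $a_u=0$ for all $u>u_0$, then $\Phi_u(a)=0$ for all $u>u_0+2$;

(iii) if $|\Phi(a)-a|\le1/32$, then $a_T>0$.

*Proof.* Suppose $a$ is at distance less than $1/8$ from the edge $[e_u,e_{u+1}]$. Then only $u$ and $u+1$ contribute to $\theta$, and the denominator is at least $1/2$. So $\theta\in[u,u+1]$, and $\theta$ is locally $2$-Lipschitz on the set $r<4$. As $r$ is $32$-Lipschitz, $\gamma$ is $1$-Lipschitz and $\Phi=e_0$ for $r\ge3$, (i) follows. In (ii) we have $\theta\le u_0$ whenever $\theta$ is defined.

For (iii), suppose first that $\Phi(a)$ lies on the curve. Then $r\le1$ and $\Phi(a)=\gamma(\theta+2)$. Let $[e_u,e_{u+1}]$ be an edge nearest to $a$. If $u+2\le T$, then $\Phi(a)$ has a component of at least $1/2$ at an index beyond $u+1$, where $a$ is at most $1/32$. This is impossible, so $u=T-1$, $\Phi(a)=e_T$ and $a_T>0$.

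If $\Phi(a)$ is not on the curve, then $2<r<3$ and $\theta>2$, so a nearest edge has $u\ge2$. The vector $\Phi(a)$ is then supported on indices below $u$. One of its components is at least $1/3$, while the same component of $a$ is less than $3/32$. This is again impossible. □

Put $\eta=10^{-5}$. Consider a set of $K$ *slots* $b$ and an alphabet $\{1,\dots,A\}$ with $A\ge A_0=(2e/\eta)^2$. A *word* assigns a letter to each slot. Let functions $\pi_{b,h}:S\to[0,1]$ be given for all slots $b$ and letters $h$, with $\sum_{b,h}\pi_{b,h}\le2K$. For words $c_0,\dots,c_T$ define
$$\alpha_u(x)=\frac1K\sum_b\pi_{b,c_u(b)}(x),\qquad a_u(x)=(\alpha_u(x)-\eta)^+.$$
We abbreviate $\Phi_u(a(x))$ to $\Phi_u$. The words are *separated* if no two of them agree in more than $\eta K$ slots.

**Lemma 5.3** Suppose that a function $z$ is given for every $T$ and every list of words, such that:

(i) $z(x)$ is computed by a fixed rule from $x$, $a(x)$ and the words $c_u$ with $\Phi_u>0$;

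(ii) if the words are separated, every $\varepsilon'$-solution $x$ satisfies $|\Phi(a(x))-a(x)|\le1/32$.

If an algorithm with at most $Q$ evaluations finds an $\varepsilon'$-solution of each such $z$ with probability at least $1/2$, then $Q+1\ge A^{\eta K/4}/3$.

*Proof.* Take $T=2Q+1$ and choose all letters independently and uniformly. For $x$ independent of $c_u$, the number $K\alpha_u(x)$ is a sum of independent variables in $[0,1]$ with mean at most $2K/A$. Chernoff's bound gives
$$\Pr(a_u(x)>0)\le\big(2e/(\eta A)\big)^{\eta K}\le A^{-\eta K/2}=:p.$$
The same bound holds for the probability that two given words agree in more than $\eta K$ slots.

We may assume that exactly $Q$ evaluations are made, and we regard the output as query number $Q+1$. Consider a modified run, in which query number $r$ is answered as if $a_u$ were zero for all $u>2r-2$. By (i) and lemma 5.2(ii), this answer involves only $c_0,\dots,c_{2r}$. So query number $r$ is independent of the words $c_u$ with $u>2r-2$.

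Except with probability $(Q+1)Tp$, all these $a_u$ are indeed zero. The modified run is then the true run, and its output has $a_T=0$. The words are separated except with probability $T(T+1)p/2$. By (ii) and lemma 5.2(iii), the algorithm succeeds with probability at most $(2Q+2)^2p$. □

Next we need a way of forcing certain sums of components to be near prescribed values. We use a zero-sum test of the kind introduced by Althöfer [1] and used in [21] and [12]. The family of tests comes from a standard random embedding of $\ell_2$ into $\ell_1$.

**Lemma 5.4** For all integers $q,l\ge1$ there is a list $\mathcal R$ of $400q2^l$ vectors in $\{-1,1\}^{ql}$ such that $\max_{r\in\mathcal R}r^Ty\ge\|y\|_1/(2\sqrt q)$ for all $y\in\mathbb R^{ql}$.

*Proof.* Take $J=400q$ independent uniform sign vectors $h^1,\dots,h^J$ in $\mathbb R^q$. The symmetrization and contraction inequalities [16, lemma 6.3 and theorem 4.12] give
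$$\mathrm E\sup_{\|y\|_2\le1}\Big|\frac1J\sum_a|y^Th^a|-\mathrm E|y^Th^1|\Big|\le\frac4J\,\mathrm E\Big\|\sum_ah^a\Big\|_2\le\frac15.$$
By Khinchin's inequality [22], $\mathrm E|y^Th^1|\ge\|y\|_2/\sqrt2$. So for some choice of the $h^a$, the average of $|y^Th^a|$ is at least $\|y\|_2/2\ge\|y\|_1/(2\sqrt q)$ for all $y\in\mathbb R^q$. Let $\mathcal R$ consist of all vectors $(\pm h^a,\dots,\pm h^a)$ with $l$ parts. Maximize over the signs and average over $a$. □

In each block, reserve one *test index* for each $r\in\mathcal R$ and form $ql$ disjoint nonempty *cells* out of other indices. At least one index must be left over. Let $y_j(x)\in\mathbb R^{ql}$ list the sums of $x_j$ over the cells. Let a *target* $\xi_j(x)\in\mathbb R_+^{ql}$ with $\|\xi_j(x)\|_1\le1/2$ be given. In block $j$ define
$$f^0_i(x)=\begin{cases}r^T(y_j-\xi_j)&\text{if $i$ is the test index of }r,\\ -\sum_{r\in\mathcal R}x_{jr}\,r_e&\text{if $i$ lies in cell }e,\\0&\text{otherwise.}\end{cases}$$
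Then $x_j^Tf^0_j=-\sum_rx_{jr}\,r^T\xi_j$. Let $x'_j$ have cell sums $\xi_j(x)$, mass $1/2$ on a test index maximizing $f_i^0(x)$, and its remaining mass on a left-over index. By lemma 5.4,
$$(x'_j-x_j)^Tf_j^0(x)=\tfrac12\max_{r\in\mathcal R}r^T(y_j-\xi_j)\ge\frac{\|y_j-\xi_j\|_1}{4\sqrt q}. \tag{5.1}$$

Any continuous $f$ defines an NLCP by $z_i=f_i-x_j^Tf_j$, $i\in I(j)$. If $|f|\le2$ and $f$ is $L'$-Lipschitz, then $z$ is $(2L'+2)$-Lipschitz. An $\varepsilon'$-solution $x$ satisfies
$$(x_j'-x_j)^Tf_j(x)\le\varepsilon'\qquad\text{for all $j$ and all }x'_j\in S^{n_j}. \tag{5.2}$$

**Theorem 5.5** Let $\nu=\min_jn_j$. If $\nu\ge C$ and $\Lambda\ge C$, then
$$\log Q(S,\Lambda)\ge\begin{cases}c\,N\Lambda^2\log^2(2\nu/\Lambda^2)&\text{if }\Lambda^2\le\nu,\\ c\,N\nu\log(2\Lambda^2/\nu)&\text{if }\Lambda^2\ge\nu.\end{cases}$$

*Proof.* In both cases we construct functions as in lemma 5.3 with Lipschitz constant at most $\Lambda\varepsilon'$, and with $K\log A$ at least of the stated order. Below, $c_*$ is a sufficiently small absolute constant.

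*Case 1: $\Lambda^2\le\nu$.* Put
$$q=\lfloor c_*\Lambda^2\rfloor,\qquad A=\lfloor\sqrt{\nu/q}\rfloor,\qquad l=\lfloor\tfrac12\log_2(\nu/q)\rfloor,\qquad\varepsilon'=\frac\eta{16\sqrt q}.$$
Each cell has one index for each letter. Since $\nu/q\ge1/c_*$, we have $A\ge A_0$ and $qlA+400q2^l\le\nu$, so there are enough indices. The slots are the $K=Nql$ cells of all blocks. Thus $K\log A\ge cN\Lambda^2\log^2(2\nu/\Lambda^2)$.

Let every component of every target be $1/(2ql)$, and let $\pi_{b,h}(x)=\min\{1,2ql\,x_{b,h}\}$. These functions sum to at most $2K$, and each $\alpha_u$ is $2$-Lipschitz. Let $\chi_u$ be the indicator vector of the indices $(b,c_u(b))$, and put
$$\Delta_u=(\Phi_u-a_u)^+,\qquad f=f^0+\frac1{8\sqrt q}\sum_u\Delta_u\chi_u.$$
At most three of the $\Delta_u$ are nonzero, and their sum is at most one. By lemma 5.2(i), the Lipschitz constant of $z$ is bounded by an absolute constant. For small $c_*$ it is therefore at most $\Lambda\varepsilon'$. Condition (i) of lemma 5.3 is clear.

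For condition (ii), let the words be separated and let $x$ be an $\varepsilon'$-solution. Put $D=\frac1N\sum_j\|y_j-\xi_j\|_1$ and $\Delta=\max_u\Delta_u$. In (5.1), choose $x'$ with its cell mass on the letters of a word attaining $\Delta$. For this word $\chi_u^Tx'/N=1/2$.

A component of $x$ in a cell exceeds $1/(2ql)$ by no more than the cell sum does. Hence $\chi_u^Tx/N\le\alpha_u/2+D$ for every $u$. Averaging (5.2) over $j$ and multiplying by $16\sqrt q$, we get
$$\eta\ge2D+\Delta-\sum_u\Delta_u\alpha_u.$$
On the other hand,
$$\sum_u\Delta_u\alpha_u\le\eta+\Delta\sum_{u:\ \Delta_u>0}(\Phi_u-\Delta_u)\le\eta+\Delta(1-\Delta).$$
Thus $2D+\Delta^2\le2\eta$. In particular $\Phi_u-a_u\le\sqrt{2\eta}$ for all $u$.

For the opposite inequality, let $U$ consist of a given $u$ and the support of $\Phi$, so that $\#U\le4$. The words of $U$ have distinct letters in all but at most $6\eta K$ slots. Therefore
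$$\sum_{u'\in U}a_{u'}\le\frac2N\sum_j\|y_j\|_1+24\eta\le1+26\eta.$$
The components of $\Phi$ in $U$ sum to one, so $a_u-\Phi_u\le26\eta+3\sqrt{2\eta}<1/32$. This proves (ii).

*Case 2: $\Lambda^2\ge\nu$.* Now letters are stored as real numbers. Put $q=6\lfloor c_*\nu\rfloor$ and $l=1$, and let each cell be a single index. This needs $801q\le\nu$ indices per block. A slot is a group of six cells of one block, so $K=Nq/6$. The size $A$ is chosen below.

For a letter $h$ let $\zeta(h)=(1,h/A,\dots,(h/A)^5)$. Let $\pi$ and $\pi'$ be probability vectors on the alphabet, each with at most three nonzero components. Pair $\pi-\pi'$ with the Lagrange interpolation polynomials of the at most six points $h/A$ in its support. Their coefficients are at most $(2A)^5$ in absolute value, so
$$|\pi-\pi'|\le(2A)^5\Big\|\sum_h(\pi_h-\pi'_h)\zeta(h)\Big\|_1.$$
Each $\pi_h$ is thus a Lipschitz function of $\sum_h\pi_h\zeta(h)$. Extend these real functions to $\mathbb R^6$ with the same constant, and compose with the Euclidean projection onto the probability vectors. We obtain a map $\psi$ with Lipschitz constant at most $H=32A^6$ from $\|\cdot\|_1$ to $|\cdot|$, such that $\psi(\sum_h\pi_h\zeta(h))=\pi$ for all $\pi$ as above.

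Write $y_b$ and $\xi_b$ for the six cell sums and targets of slot $b$. Define
$$\pi_{b,h}(x)=\psi_h(2q\,y_b),\qquad\xi_b(x)=\frac1{2q}\sum_u\Phi_u\,\zeta(c_u(b)),\qquad f=f^0,\qquad\varepsilon'=\frac\eta{48H\sqrt q}.$$
The $\pi_{b,h}$ sum to $K$, and $\|\xi_j\|_1\le1/2$. Each $\alpha_u$ is $12H$-Lipschitz, and $\|\xi_j(x)-\xi_j(x')\|_1\le3|\Phi(a(x))-\Phi(a(x'))|$. So $z$ is $CH$-Lipschitz. This constant is at most $\Lambda\varepsilon'$ provided that $C_1A^{12}\sqrt q\le\Lambda$, for a certain absolute constant $C_1$. Take the largest such integer $A$. For small $c_*$ it is at least $\max\{A_0,(2\Lambda^2/\nu)^{1/24}\}$, so $K\log A\ge cN\nu\log(2\Lambda^2/\nu)$.

Condition (i) of lemma 5.3 is again clear. At an $\varepsilon'$-solution, (5.1) and (5.2) give $\|y_j-\xi_j\|_1\le\eta/(12H)$ for all $j$. So $\alpha_u$ differs by at most $\eta$ from
$$\frac1K\sum_b\psi_{c_u(b)}(2q\,\xi_b)=\sum_{u'}\Phi_{u'}\,\frac{\#\{b:c_{u'}(b)=c_u(b)\}}K.$$
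For separated words this number lies between $\Phi_u$ and $\Phi_u+\eta$. Hence $|a_u-\Phi_u|\le2\eta$, which proves (ii). □

Combining the upper and lower bounds gives the last result.

**Corollary 5.6** Fix $N$ and $0<\beta<1/2$, and let $n$ and $\Lambda$ be sufficiently large. Up to factors depending only on $N$ and $\beta$, the value of $\log Q(S,\Lambda)$ is as in table 1, and it is attained by the exponent-ray algorithm.

| range | labelling | order of $\log Q(S,\Lambda)$ | logarithm of the expected number of pivot steps |
|---|---|---|---|
| $\Lambda\le n^{1/2-\beta}$ | theorem 4.5 | $\Lambda^2\log^2n$ | $O(\Lambda^2\log^3n)$ |
| $\Lambda\ge n^{1/2}$ | theorem 4.6 | $n\log(2\Lambda^2/n)$ | $O(n\log(2\Lambda^2/n))$ |

Table 1. The cost of an $\varepsilon$-solution for $L$-Lipschitz functions, $\Lambda=L/\varepsilon$.

*Proof.* For the lower bounds apply theorem 5.5 to the largest factor of $S$, whose dimension lies between $n/N$ and $n$. Let $z$ vanish on the other blocks and not depend on them.

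For the upper bounds let $d$ be the barycentre and $m$ minimal. In the first row use theorem 4.5 with $\varepsilon/7$ in place of $\varepsilon$ and $\delta=1/(7\Lambda)$, storing function values so that no point is evaluated twice. In the second row use theorem 4.6 with $\varepsilon/3$, and stop after twice the bound on the expected number of evaluations. □

The same argument gives the dependence on $N$ when all $n_j$ equal a large number $\nu\ge N$ and $C\le\Lambda\le\nu^{1/2-\beta}$. In that case theorems 4.5 and 5.5 show that $\log Q(S,\Lambda)$ is of order $N\Lambda^2\log^2\nu$, with constants depending only on $\beta$.

Two gaps remain for fixed $N$. In the first row of table 1, the exponent of the pivot bound exceeds that of the lower bound by a factor $\log n$. Between the two rows, the order of $\log Q(S,\Lambda)$ is not determined. The constants in the proofs are large, and we make no claim about the performance of the averaged labelling on small problems.
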